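# Limits of Uniform Parametric Well-posedness for Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Wu and Gong characterized two kinds of parametric well-posedness by the decay, at each parameter, of the diameter and the Kuratowski measure of approximate solution sets. This paper asks whether perturbing the data can make the decay uniform in the parameter. Over every infinite dimensional normed parameter space, we construct a family of linear programs on the unit ball of $\ell_1$ for which it cannot: the infimum of the limiting worst-case diameter, over all approximately solvable perturbations of size $\eta\in(0,1]$, is exactly $2(1-\eta)$. The Kuratowski measure obeys the same formula for linear programs on the ball of $\ell_1(\Gamma)$ with costs in $\ell_\infty(\Gamma)$, $\Gamma$ uncountable. We then consider bounded, uniformly continuous, approximately solvable families vanishing on the diagonal. Uniform decay of the diameter is generic among such scalar concave families, on all bounded closed convex feasible sets, if and only if the parameter space is finite dimensional. Without the concavity requirement, the corresponding statement for vector families and the Kuratowski measure holds if and only if the parameter space has the uniform Stone property.

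**Keywords** weak vector equilibrium problems, parametric well-posedness, lower bounds, measure of noncompactness, uniform Stone property

**2020 Mathematics Subject Classification** 49K40, 90C31, 49J40, 46B80

## 0 Introduction

Well-posedness, a notion going back to Tykhonov [1], requires approximate solutions of a problem to be close to exact ones. Fang, Hu and Huang [2] studied it for parametric scalar equilibrium problems, and Bianchi, Kassay and Pini [3] for concave vector problems. Ma, Wu and Gong [4] treated weak vector equilibrium problems depending on a parameter $p$ in a normed space $P$. Let $\Omega_p(\delta,\varepsilon)$ be the set of $\varepsilon$-solutions at parameters within $\delta$ of $p$. Under continuity assumptions, they showed that parametric unique well-posedness holds exactly when these sets are nonempty and their diameters tend to zero at each $p$ [4, Theorem 2.1]. For finite dimensional $P$ and bounded feasible sets, they characterized parametric well-posedness in the same way by the Kuratowski measure [4, Theorem 2.2].

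If $\dim P<\infty$, both criteria improve automatically. Since $\Omega_q(\delta/2,\varepsilon)\subset\Omega_p(\delta,\varepsilon)$ for $\|q-p\|\le\delta/2$, compactness makes the convergence uniform on bounded parameter sets. One pair of tolerances then serves all parameters in such a set. We ask how far this improvement extends. An isolated counterexample would say little, since a badly behaved problem can often be regularized. For instance, the parametric variational principles of Georgiev [5] and of Deville and Procházka [6] perturb convex families so that minimizers depend continuously on the parameter. We therefore prove lower bounds that survive perturbation.

Section 2 gives a family of linear programs, over any infinite dimensional $P$, for which no perturbation reduces the limiting worst-case diameter more than shrinking the feasible ball does. It also gives the sharp order $k^{-1/2}$ of the admissible parameter error for $P=\ell_2^k$, and an exact bound for the Kuratowski measure in a nonseparable setting. Section 3 identifies, for two classes of uniformly continuous data, the parameter spaces over which uniformity can always be restored.

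The closest earlier results belong to the uniform geometry of normed spaces. Zahradník [7] showed that infinite dimensional normed spaces lack arbitrarily fine $\ell_1$-uniformly continuous partitions of unity. Kalton [8] showed that a quotient map of $\ell_1$ onto $\ell_2$ has no uniformly continuous section on the ball. These results contain the qualitative obstruction behind Theorem 2.1. That theorem adds the exact constant, arbitrarily many separated approximate solutions, and a linear example over every infinite dimensional $P$. Pelant and Shchepin found spaces without the uniform Stone property (see [9]), and $C[0,\omega_1]$ is one of them [10]. Theorem 2.3 uses interlaced tuples of countable ordinals, an idea from that subject (see [10, 11]). It has to exclude selections by convex combinations as well as point-finite covers.

## 1 Preliminaries and definitions

Let $X$ be a real Banach space with closed unit ball $B$, and let $E\subset X$ be a bounded closed convex set with more than one point. Let $P$ be a normed space, with closed balls $B(p,\delta)$ and $B_P=B(0,1)$. Let $Y\ne\{0\}$ be a real Hausdorff topological vector space, $C\subset Y$ a closed convex pointed cone, and $c\in\operatorname{int}C$.

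A *family* is a mapping $F:P\times E\times E\to Y$. Its solution sets and approximate solution sets are
$$S(p)=\{x\in E:F(p,x,y)\notin-\operatorname{int}C\ \ \forall y\in E\},$$
$$\Omega_p(\delta,\varepsilon)=\bigcup_{q\in B(p,\delta)}\{x\in E:F(q,x,y)+\varepsilon c\notin-\operatorname{int}C\ \ \forall y\in E\}.$$
We write $\Omega_p^F$ when necessary. The family is *approximately solvable* if $\Omega_p(0,\varepsilon)\neq\emptyset$ for all $p$ and all $\varepsilon>0$. The Kuratowski measure $\mu(A)$ is the infimum of the numbers $t$ such that $A$ has a finite cover by sets of diameter less than $t$.

We use the Gerstewitz scalarization [12] in the form $\xi(z)=\max\{t:z+tc\in-C\}$. This function is finite, reverses the order, and is Lipschitz when $Y$ is normed. Moreover $\xi(0)=0$, $\xi(z+tc)=\xi(z)-t$, and $z+\varepsilon c\notin-\operatorname{int}C$ if and only if $\xi(z)\le\varepsilon$. Thus the *gap function* $g_F(p,x)=\sup_{y\in E}\xi(F(p,x,y))$ satisfies
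$$\Omega_p(0,\varepsilon)=\{x\in E:g_F(p,x)\le\varepsilon\}.$$

**Definition 1.1** [4] A sequence $(x_n)$ is *approximating* at $p$ if $x_n\in\Omega_{p_n}(0,\varepsilon_n)$ for some $p_n\to p$ and some positive $\varepsilon_n\to0$. A family is *parametric well-posed* if, for every $p$, the set $S(p)$ is nonempty and contains a cluster point of each approximating sequence at $p$. It is *parametric uniquely well-posed* if in addition every $S(p)$ is a singleton. In that case all approximating sequences converge.

**Definition 1.2** For $U\subset P$, put
$$D_U(F)=\inf_{\delta,\varepsilon>0}\ \sup_{p\in U}\operatorname{diam}\Omega_p(\delta,\varepsilon),\qquad M_U(F)=\inf_{\delta,\varepsilon>0}\ \sup_{p\in U}\mu(\Omega_p(\delta,\varepsilon)).$$

Clearly $M_U\le D_U$. The criteria of [4] concern singletons $U$.

**Definition 1.3** When $Y$ is a Banach space, $\mathcal F$ denotes the set of bounded, uniformly continuous, approximately solvable families with $F(p,x,x)=0$. When $Y=\mathbb R$, $C=\mathbb R_+$ and $c=1$, we denote by $\mathcal K$ the set of members of $\mathcal F$ that are concave in $x$. Both sets carry the supremum metric.

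The diagonal and concavity conditions are taken from [4, Theorem 2.5]. For $F\in\mathcal F$, the function $g_F$ is bounded, uniformly continuous and nonnegative, and $\inf_xg_F(p,x)=0$. It is convex in $x$ if $F\in\mathcal K$. The map $F\mapsto g_F$ is Lipschitz in the supremum norms, so approximate solvability passes to uniform limits. Hence $\mathcal F$ and $\mathcal K$ are complete.

**Lemma 1.1** Let $F\in\mathcal F$. Then $D_U(F)$ and $M_U(F)$ are unchanged if $\delta$ is fixed at $0$. If $M_{\{p\}}(F)=0$ for all $p$, then $F$ is parametric well-posed. If $D_{\{p\}}(F)=0$ for all $p$, then $F$ is parametric uniquely well-posed.

**Proof** Given $\varepsilon>0$, uniform continuity gives $\delta>0$ with $\Omega_p(\delta,\varepsilon)\subset\Omega_p(0,2\varepsilon)$ for all $p$. This proves the first assertion. Approximating sequences at $p$ exist, and each lies eventually in every $\Omega_p(0,\varepsilon)$. If $M_{\{p\}}(F)=0$, such a sequence is totally bounded, and its cluster points are zeros of $g_F(p,\cdot)$. If $D_{\{p\}}(F)=0$, there is only one zero. ∎

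**Definition 1.4** A cover of $P$ is *uniform* if, for some $r>0$, every ball of radius $r$ lies in one of its members. The space $P$ has the *uniform Stone property* if every uniform cover has a point-finite uniform refinement.

By a theorem of Pelant [13] (see also [9]), this property holds exactly when $P$ embeds uniformly into some $c_0(\Gamma)$. In particular, all separable spaces have it.

**Lemma 1.2** The space $P$ has the uniform Stone property if and only if there are $r>0$ and a partition of $P$ into sets of diameter at most $1$ such that each ball of radius $r$ meets only finitely many of these sets.

**Proof** Take a point-finite uniform refinement of the cover by balls of radius $1/2$. Assign to each $q$ a member containing $B(q,r)$, and partition $P$ according to the assigned member. The members assigned to points of $B(p,r)$ all contain $p$, so they are finite in number. Conversely, the sets $A+rB_P$, with $A$ in the partition, form a point-finite uniform cover by sets of diameter at most $1+2r$. A suitable dilate of this cover refines any given uniform cover. ∎

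We also need two classical theorems.

**Lemma 1.3** (Dvoretzky, see [14]) For every infinite dimensional normed space $P_0$, every $k$ and every $\tau>0$, there is a linear map $J:\ell_2^k\to P_0$ with $(1-\tau)|a|\le\|Ja\|\le|a|$ for all $a$.

**Lemma 1.4** ($\Delta$-system lemma, see [15]) Let $(H_\alpha)$ be finite sets indexed by an uncountable set. Then there are an uncountable set $W$ of indices and a set $R$, called the root, such that $H_\alpha\cap H_\beta=R$ for all distinct $\alpha,\beta\in W$.

## 2 Lower bounds for weak vector equilibrium problems

In this section $X=\ell_1(\Gamma)$, $E=B$, and $T:P\to\ell_\infty(\Gamma)$ is linear with $\|T\|\le1$. Put $\pi p=p/\max\{1,\|p\|\}$ and
$$L(p,x,y)=\langle T\pi p,\,x-y\rangle\,c.\tag{1}$$
For $p\in B_P$, the problem is to maximize $\langle Tp,x\rangle$ over $B$. The retraction $\pi$ serves only to keep the data bounded. The gap function is
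$$g_L(p,x)=\|T\pi p\|-\langle T\pi p,x\rangle.$$

**Definition 2.1** An *$\eta$-perturbation* of $L$ is an approximately solvable family $F$ such that $\eta c\pm(F-L)$ take their values in $C$.

No continuity, convexity or monotonicity is required of $F$. The properties of $\xi$ give $|g_F-g_L|\le\eta$, and hence
$$x\in\Omega^F_p(0,\varepsilon)\ \Longrightarrow\ g_L(p,x)\le\eta+\varepsilon.\tag{2}$$

We begin with an estimate on Euclidean spheres.

**Lemma 2.1** Let $2\le N<k$, $0<\delta\le1$ and $b\in\mathbb R$. Let $V:\ell_2^k\to\ell_\infty(\Gamma)$ be linear with $\|V\|\le1$. Let $u:S^{k-1}\to B$ be any map with $\langle Va,u(a)\rangle\ge b$ for all $a$. Then there are $N$ points of $S^{k-1}$, all within $\delta$ of one point of the unit ball, whose images under $u$ have mutual distances at least
$$2b-\frac7\delta\sqrt{\frac{\log N}{k-1}}.$$

**Proof** Fix $0<\tau<\delta$ and put $\delta_1=\delta-\tau$. Choose a Borel map $a\mapsto a'$ of the sphere into itself with finite range and $|a-a'|\le\tau$. Then $\tilde u(a)=u(a')$ is measurable, and $\langle Va,\tilde u(a)\rangle\ge b-\tau$. Write $(Va)_\gamma=\langle v_\gamma,a\rangle$, where $|v_\gamma|\le1$.

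Let $e_0,\dots,e_N$ be a random orthonormal system with rotation invariant distribution. Put
$$a_0=\sqrt{1-\delta_1^2}\,e_0,\qquad a_i=a_0+\delta_1e_i\quad(1\le i\le N).$$
For distinct $i,j\ge1$, the unit vectors $a_i,a_j$ have inner product $1-\delta_1^2$. Therefore
$$\frac{a_i-a_j}{\delta_1^2}=a_i-m\,w_{ij},\qquad m=\frac{\sqrt{2-\delta_1^2}}{\delta_1}\le\frac{\sqrt2}{\delta_1},$$
where, given $a_i$, the vector $w_{ij}$ is uniformly distributed on the unit sphere of $a_i^\perp$.

Obtain $z_{ij}\in\ell_\infty(\Gamma)$ by truncating each coordinate of $V(a_i-a_j)/\delta_1^2$ to $[-1,1]$. Then $z_{ji}=-z_{ij}$. Since $\|Va_i\|\le1$, we also have $|(z_{ij}-Va_i)_\gamma|\le m|\langle v_\gamma,w_{ij}\rangle|$. Consequently,
$$\|\tilde u(a_i)-\tilde u(a_j)\|\ge\langle z_{ij},\tilde u(a_i)\rangle+\langle z_{ji},\tilde u(a_j)\rangle\ge2(b-\tau)-m(Z_{ij}+Z_{ji}),\tag{3}$$
where $Z_{ij}=\sum_\gamma|\tilde u(a_i)_\gamma|\,|\langle v_\gamma,w_{ij}\rangle|$.

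Given $a_i$, the variable $\langle v_\gamma,w_{ij}\rangle$ is symmetric, and its even moments are at most those of a centered Gaussian variable of variance $1/(k-1)$. The weights $|\tilde u(a_i)_\gamma|$ have sum at most $1$. Jensen's inequality therefore gives
$$\mathbb E\,e^{\lambda Z_{ij}}\le2e^{\lambda^2/(2(k-1))}\qquad(\lambda>0).$$
Sum over the ordered pairs and use $2N(N-1)\le N^3$. This yields
$$\mathbb E\max_{i\ne j}Z_{ij}\le\inf_{\lambda>0}\Big(\frac{3\log N}\lambda+\frac\lambda{2(k-1)}\Big)=\sqrt{\frac{6\log N}{k-1}}.$$
Hence, for some orthonormal system, all the distances in (3) are at least
$$2(b-\tau)-\frac{4\sqrt3}{\delta_1}\sqrt{\frac{\log N}{k-1}}.$$
Since $4\sqrt3<7$ and $|a_i'-a_0|\le\delta$, the points $a_1',\dots,a_N'$ have the required properties when $\tau$ is small. ∎

**Lemma 2.2** Suppose that $T$ is isometric on an infinite dimensional subspace of $P$. Let $u:B_P\to B$ satisfy $g_L(p,u(p))\le\eta$ for all $p\in B_P$. Then, for all $\delta,\tau>0$ and $N\ge2$, there is $p\in B_P$ such that $u(B_P\cap B(p,\delta))$ contains $N$ points with mutual distances at least $2(1-\eta)-\tau$.

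**Proof** We may assume $\delta\le1$. Take $J$ from Lemma 1.3 for that subspace, with $\tau/4$ in place of $\tau$. Apply Lemma 2.1 to $V=TJ$, the map $u\circ J$ and $b=1-\eta-\tau/4$, with $k$ sufficiently large. ∎

Every infinite dimensional $P$ admits such an operator $T$ with $\Gamma=\mathbb N$. Indeed, take a norming sequence of functionals on a separable infinite dimensional subspace, and extend them by the Hahn–Banach theorem. The next theorem thus applies over every infinite dimensional parameter space.

**Theorem 2.1** Suppose that $T$ is isometric on an infinite dimensional subspace of $P$, and let $0<\eta\le1$.

(i) Let $F$ be an $\eta$-perturbation of $L$. For all $\delta,\varepsilon,\tau>0$ and $N\ge2$, there is $p\in B_P$ such that $\Omega_p^F(\delta,\varepsilon)$ contains $N$ points with mutual distances at least $2(1-\eta)-\tau$.

(ii) With infima taken over all $\eta$-perturbations of $L$,
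$$\inf_FD_{B_P}(F)=\inf_FD_P(F)=2(1-\eta).$$

**Proof** Choose $u(p)\in\Omega_p^F(0,\min\{\varepsilon,\tau/4\})$. By (2), $g_L(p,u(p))\le\eta+\tau/4$. Lemma 2.2, with tolerance $\tau/2$, gives (i). It follows that $D_P(F)\ge D_{B_P}(F)\ge2(1-\eta)$.

For the reverse inequality, let $0<\eta'<\eta$ and put
$$\chi(x)=\frac\eta{\eta'}(\|x\|-1+\eta')_+,\qquad F(p,x,y)=L(p,x,y)+(\chi(y)-\chi(x))c.$$
This family expresses the minimization of a bounded function, so it is approximately solvable. Since $0\le\chi\le\eta$ on $B$, it is an $\eta$-perturbation. If $\|x\|>1-\eta'$, testing with $y=(1-\eta')x/\|x\|$ gives
$$g_F(p,x)\ge(\eta/\eta'-1)(\|x\|-1+\eta')\qquad\text{for all }p.$$
Thus $D_P(F)\le2(1-\eta')$. Let $\eta'\uparrow\eta$. ∎

In Euclidean dimension $k$, for fixed $\eta<1$, the obstruction appears when the parameter error has order $k^{-1/2}$.

**Theorem 2.2** Let $P=\ell_2^k$ with $k\ge3$, let $T:P\to\ell_\infty$ be an isometry, and let $0<\eta\le1$. Every $\eta$-perturbation of $L$ satisfies
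$$\sup_{p\in B_P}\operatorname{diam}\Omega_p(\delta,\varepsilon)\ge2(1-\eta)-\frac6{\delta\sqrt{k-1}}\qquad(0<\delta\le1,\ \varepsilon>0).$$
Some $\eta$-perturbation satisfies
$$\sup_{p\in P}\operatorname{diam}\Omega_p(\delta,\varepsilon)\le\frac{24\sqrt k\,\delta+6\varepsilon}\eta\qquad(\delta,\varepsilon>0).$$

**Proof** For the first assertion, choose $u(a)\in\Omega_a(0,\varepsilon')$ with $\varepsilon'\le\varepsilon$ small. Apply (2) and Lemma 2.1 with $N=2$, noting that $7\sqrt{\log2}<6$.

For the second we use Gaussian smoothing. Let $s_0(q)$ be the first member of a fixed dense sequence in $B$ with $g_L(q,s_0(q))<\eta/6$. Put
$$\sigma=\frac\eta{12\sqrt k},\qquad s(p)=\mathbb E\,s_0(p+\sigma G),$$
where $G$ is a standard Gaussian vector in $\mathbb R^k$. Here $g_L$ is affine in $x$ and $2$-Lipschitz in $p$. Hence $g_L(p,s(p))\le\eta/6+2\sigma\sqrt k=\eta/3$. The densities of $p+\sigma G$ and $q+\sigma G$ are at $L_1$-distance at most $|p-q|/\sigma$, so $s$ is $\sigma^{-1}$-Lipschitz.

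Define
$$f(p,x)=(g_L(p,x)-\eta/3)_++\tfrac\eta3\|x-s(p)\|,\qquad F(p,x,y)=(f(p,y)-f(p,x))c.$$
Then $g_F=f$ and $-\eta/3\le f-g_L\le2\eta/3$. Since $L(p,x,y)=(g_L(p,y)-g_L(p,x))c$, the family $F$ is an $\eta$-perturbation. Every point of $\Omega_p(\delta,\varepsilon)$ lies within $\delta/\sigma+3\varepsilon/\eta$ of $s(p)$. ∎

Finitely many separated points give no lower bound on the Kuratowski measure. Such a bound does hold when $\Gamma$ is uncountable. We then regard $\omega_1$, the set of countable ordinals, as a subset of $\Gamma$.

**Theorem 2.3** Let $P$ be a subspace of $\ell_\infty(\Gamma)$ containing the indicator functions of the intervals $(\alpha,\omega_1)$, $\alpha<\omega_1$. Let $T$ be the inclusion and $0<\eta\le1$. With infima taken over all $\eta$-perturbations of $L$,
$$\inf_FM_{B_P}(F)=\inf_FM_P(F)=2(1-\eta).$$
This applies to $P=\ell_\infty(\Gamma)$ and, with $\Gamma=\omega_1$, to $P=C[0,\omega_1]$.

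**Proof** The upper bound follows from Theorem 2.1, since $M_P\le D_P$. For the lower bound, fix an $\eta$-perturbation $F$, numbers $\delta,\varepsilon,\tau>0$ and an integer $n\ge1/\delta$. All tuples below are strictly increasing tuples of countable ordinals.

For $A=(\alpha_1,\dots,\alpha_n)$, put
$$p_A=\frac1n\sum_{i=1}^n\mathbf 1_{(\alpha_i,\omega_1)},$$
and choose $x_A\in\Omega_{p_A}(0,\min\{\varepsilon,\tau/2\})$. Since $\|p_A\|=1$, (2) gives $\langle p_A,x_A\rangle\ge1-\eta-\tau/2$. There is therefore a finite set $H(A)\subset(\alpha_1,\omega_1)$ with
$$\sum_{\gamma\in H(A)}|x_A(\gamma)|\ge1-\eta-\tau.\tag{4}$$

We define $H$ on shorter tuples by downward induction. Given such a tuple $A$, apply Lemma 1.4 to the sets $H(A,\alpha)$, where $\alpha$ exceeds the entries of $A$. Let $W(A)$ be the resulting uncountable index set and $H(A)$ the root. For $\alpha\in W(A)$ we have $H(A)\subset H(A,\alpha)$, and the differences $H(A,\alpha)\setminus H(A)$ are pairwise disjoint. By induction, $H(A)\subset(\alpha_1,\omega_1)$ for every nonempty $A$. As $W(\emptyset)$ is unbounded in $\omega_1$, it follows that $H(\emptyset)=\emptyset$.

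We now build tuples $A^1,A^2,\dots$, one entry at a time, keeping the sets $H(A^j)$ pairwise disjoint. Start with empty tuples. At each stage choose successively $\beta_j\in W(A^j)$, $j=1,2,\dots$, so that:

- $\beta_j$ exceeds all entries chosen at earlier stages;
- $H(A^j,\beta_j)\setminus H(A^j)$ misses $\bigcup_lH(A^l)$ and $\bigcup_{l<j}H(A^l,\beta_l)$.

Each requirement excludes only countably many elements of $W(A^j)$. Replace every $A^j$ by $(A^j,\beta_j)$. This preserves disjointness.

After $n$ stages, the $i$th entry of each tuple is smaller than the $(i+1)$st entry of every tuple. Hence $\|p_{A^j}-p_{A^1}\|\le1/n$, and all the points $x^j=x_{A^j}$ belong to $\Omega_{p_{A^1}}(\delta,\varepsilon)$.

In any finite cover of this set, one member contains $x^j$ for infinitely many $j$. Take $N$ of these indices, and put $m_{lj}=\sum_{\gamma\in H(A^j)}|x^l(\gamma)|$. Disjointness gives $\sum_jm_{lj}\le1$. Thus some pair $j\ne l$ has $m_{lj}+m_{jl}\le2/(N-1)$. By (4),
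$$\|x^j-x^l\|\ge m_{jj}-m_{lj}+m_{ll}-m_{jl}\ge2(1-\eta-\tau)-\frac2{N-1}.$$
Letting $N\to\infty$ gives $\mu(\Omega_{p_{A^1}}(\delta,\varepsilon))\ge2(1-\eta-\tau)$. Since $\tau$ is arbitrary, the lower bound follows. ∎

## 3 Parameter spaces that admit uniform well-posedness

In this section $Y$ is a Banach space, and $\mathcal A$ stands for either $\mathcal F$ or $\mathcal K$. A *penalty* is a bounded uniformly continuous function $\psi:P\times E\to[0,\infty)$ that is convex in $x$. We first show how to impose a penalty without leaving $\mathcal A$.

**Lemma 3.1** For every $F\in\mathcal A$ and $\sigma>0$, there is $\varepsilon>0$ with the following property. Suppose that $\psi$ is a penalty and that, for each $p$, the function $\psi(p,\cdot)$ has a zero in $\Omega_p^F(0,\varepsilon)$. Then there are $F'\in\mathcal A$ and $\kappa>0$ with $\|F'-F\|\le\sigma$ and $g_{F'}\ge\kappa\psi$.

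**Proof** Write $h=\xi\circ F$, $g=g_F$ and $d=\operatorname{diam}E$. Given $\varepsilon$ and $\psi$, choose $\lambda>0$ with $\lambda\psi\le\varepsilon$, and put $\varphi=\max\{g-\varepsilon,\lambda\psi\}$. Then $\varphi\ge0$, $|\varphi-g|\le\varepsilon$, and each $\varphi(p,\cdot)$ has a zero.

We shall construct a bounded uniformly continuous $h'$ vanishing on the diagonal, and set $F'=F+(h-h')c$. Then $\xi\circ F'=h'$. It suffices that $g_{F'}$ lie between two positive multiples of $\varphi$, that $h'$ be convex in $x$ when $\mathcal A=\mathcal K$, and that $\sup|h'-h|\to0$ as $\varepsilon\to0$, independently of $\psi$.

*The case $\mathcal A=\mathcal F$.* Choose $0<r<d/4$ such that $h$ changes by at most $\varepsilon$ when $y$ moves by at most $2r$. Put
$$h'(p,x,y)=\min\big\{\varphi(p,x),\ h(p,x,y)+2\varepsilon\min\{1,\|x-y\|/r\}\big\}.$$
Then $|h'-h|\le2\varepsilon$. For every $y\in E$ there is $y'\in E$ with $\|y-y'\|=2r$, and one of $y,y'$ is at distance at least $r$ from $x$. So the supremum over $y$ of the second expression in the minimum is at least $g+\varepsilon\ge\varphi$. Hence $g_{F'}=\varphi$.

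*The case $\mathcal A=\mathcal K$.* Now $h=-F$ and $\varphi$ are convex in $x$. Put $\theta=\min\{1,\varphi(p,y)/\sqrt\varepsilon\}$ and
$$h'=\theta h+(1-\theta)(h-\varepsilon)_++\sqrt\varepsilon\,\big(\varphi(p,x)-\varphi(p,y)\big).$$
This function is convex in $x$ and vanishes on the diagonal. From $h\le\varphi(p,x)+\varepsilon$ and $\theta\varepsilon\le\sqrt\varepsilon\,\varphi(p,y)$ we get $g_{F'}\le(1+\sqrt\varepsilon)\varphi$. Taking for $y$ a zero of $\varphi(p,\cdot)$ gives $g_{F'}\ge\sqrt\varepsilon\,\varphi$.

To estimate $h'-h$ we use Minty's segment argument. Let $t=(\varepsilon+\sqrt\varepsilon)^{1/2}$, which we may assume is less than $1$. If $\theta<1$, then $g(p,y)\le t^2$. For $z=(1-t)y+tx$, convexity gives
$$0=h(p,z,z)\le t^2+t\,h(p,x,z).$$
Hence $h(p,x,y)\ge-t-\omega(td)$, where $\omega$ is the modulus of continuity of $h$. In all cases, therefore,
$$|h'-h|\le\varepsilon+t+\omega(td)+\sqrt\varepsilon\,(\sup g+\varepsilon),$$
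and the right side tends to zero with $\varepsilon$. ∎

**Lemma 3.2** Let $F,\sigma,\varepsilon$ be as in Lemma 3.1, and let $s:P\to E$ be any map with $s(p)\in\Omega_p^F(0,\varepsilon)$. Then there are $F'\in\mathcal A$ and $K>0$ such that $\|F'-F\|\le\sigma$ and
$$\Omega_p^{F'}(0,t)\subset\operatorname{conv}s(B(p,r))+\frac{Kt}rB\qquad(p\in P,\ t>0,\ 0<r\le1).\tag{5}$$

**Proof** Define
$$\psi(p,x)=\inf\Big\{\sum_i\lambda_i\min\{1,\|p-q_i\|\}+\Big\|x-\sum_i\lambda_is(q_i)\Big\|\Big\},$$
where the infimum runs over finitely many points $q_i\in P$ and weights $\lambda_i\ge0$ of sum $1$. This function is bounded, Lipschitz and convex in $x$, and $\psi(p,s(p))=0$. Take $F'$ and $\kappa$ from Lemma 3.1.

If $g_{F'}(p,x)\le t$, the expression in braces is less than $2t/\kappa$ for some choice of points and weights. The points $q_i$ outside $B(p,r)$ then have total weight at most $2t/(\kappa r)$. Replacing these points by $p$ gives (5) with $K=2(1+\operatorname{diam}E)/\kappa$. ∎

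Part (i) of the next theorem is an equilibrium counterpart of the principles in [5, 6], and uses the same partition of unity idea. It shows that the lower bounds of Section 2 persist even though pointwise well-posedness can always be achieved.

**Theorem 3.1** (i) For every $P$ and $X$, the parametric well-posed families are dense in $\mathcal F$, and the parametric uniquely well-posed families are dense in $\mathcal K$.

(ii) If $\dim P<\infty$, then $\{F:D_P(F)=0\}$ is a dense $G_\delta$ subset of $\mathcal K$.

(iii) If $X$ is separable, or if $P$ has the uniform Stone property, then the families with $M_P(F)=0$ form a dense $G_\delta$ subset of each of $\mathcal F$ and $\mathcal K$.

**Proof** If $|g_{F'}-g_F|\le t/2$, then $\Omega_p^{F'}(0,t/2)\subset\Omega_p^F(0,t)$. By Lemma 1.1, the sets $\{D_P<1/n\}$ and $\{M_P<1/n\}$ are therefore open. It remains to prove density.

Fix $F$ and $\sigma$, and take $\varepsilon$ from Lemma 3.1. Choose $\rho>0$ such that $g_F$ changes by at most $\varepsilon/2$ when $p$ moves by at most $\rho$. For each $q$ choose $x_q$ with $g_F(q,x_q)\le\varepsilon/2$. Then $x_q\in\Omega_p^F(0,\varepsilon)$ whenever $\|p-q\|\le\rho$.

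In each case we choose $s$ and apply Lemmas 3.2 and 1.1. Inclusion (5) gives
$$\operatorname{diam}\Omega_p^{F'}(0,t)\le\operatorname{diam}s(B(p,r))+2Kt/r.$$
If $s(B(p,r))$ is finite, its convex hull is compact, and (5) also gives $\mu(\Omega_p^{F'}(0,t))\le2Kt/r$.

(i) Let $(\lambda_q)_{q\in P}$ be a locally finite continuous partition of unity, with $\lambda_q$ supported in $B(q,\rho)$. In $\mathcal K$, take $s(p)=\sum_q\lambda_q(p)x_q$. This map is continuous, and $s(p)\in\Omega_p^F(0,\varepsilon)$ by convexity. In $\mathcal F$, take $s(p)=x_q$ for some $q$ with $\lambda_q(p)>0$. This map has finitely many values near each point.

(ii) Let $Q$ be a maximal $\rho/2$-separated subset of $P$. Take $s(p)=\sum_{q\in Q}\lambda_q(p)x_q$, with weights proportional to $(\rho-\|p-q\|)_+$. These functions are $1$-Lipschitz and have sum at least $\rho/2$. As $\dim P<\infty$, the number of them that are nonzero at any point is bounded. So $s$ is Lipschitz, and $D_P(F')=0$.

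(iii) It suffices to find $s$ and $r$ such that every $s(B(p,r))$ is finite. If $P$ has the uniform Stone property, dilate the partition in Lemma 1.2 by $\rho$. On each member put $s=x_q$, where $q$ is a fixed point of that member.

If $X$ is separable, let $(z_n)$ be dense in $E$, and let $s(p)$ be the first $z_n$ with $g_F(p,z_n)\le\varepsilon$. Given $p$, choose $m$ with $g_F(p,z_m)\le\varepsilon/2$. Then $s(B(p,\rho))\subset\{z_1,\dots,z_m\}$. ∎

When all feasible sets are allowed, the two conditions on $P$ cannot be weakened.

**Theorem 3.2** (i) The families with $D_P(F)=0$ are dense in $\mathcal K$ for all $X$ and $E$ if and only if $\dim P<\infty$.

(ii) Fix $Y$, $C$ and $c$. The families with $M_P(F)=0$ are dense in $\mathcal F$ for all $X$ and $E$ if and only if $P$ has the uniform Stone property.

**Proof** Sufficiency is contained in Theorem 3.1.

(i) If $\dim P=\infty$, take $X=\ell_1$, $E=B$ and the scalar family $L$ of Theorem 2.1. Then $L\in\mathcal K$, and every $F\in\mathcal K$ with $\|F-L\|\le1/2$ has $D_P(F)\ge1$.

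(ii) Let $X$ be a Hilbert space with orthonormal basis $(e_q)_{q\in P}$, and let $E=B$. Put
$$f(p,x)=\min\Big\{1,\ \inf_{q\in P}\big(\|p-q\|+\|x-e_q\|\big)\Big\},\qquad F_0(p,x,y)=(f(p,y)-f(p,x))c.$$
Then $F_0\in\mathcal F$ and $g_{F_0}=f$. Density gives $F\in\mathcal F$ with $|g_F-f|\le1/4$ and $M_P(F)=0$. Choose $\delta>0$ and $0<\varepsilon<1/12$ such that $\mu(\Omega_p^F(\delta,\varepsilon))<1/2$ for all $p$.

For each $p$ choose $x_p\in\Omega_p^F(0,\varepsilon)$. Since $f(p,x_p)<1/3$, there is a label $q(p)\in P$ with
$$\|p-q(p)\|+\|x_p-e_{q(p)}\|<1/3.$$
Points $x_p$ with different labels are more than $\sqrt2-2/3>1/2$ apart. So only finitely many labels occur on each ball of radius $\delta$. The sets of parameters with a common label partition $P$ and have diameter at most $2/3$. Lemma 1.2 completes the proof. ∎

Over an infinite dimensional parameter space, the two criteria of [4] behave differently even for a typical family.

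**Theorem 3.3** Let $\dim P=\infty$, $X=\ell_1$ and $E=B$. Every $F$ in some residual subset of $\mathcal K$ is parametric uniquely well-posed, satisfies $M_P(F)=0$, and satisfies $D_U(F)>0$ for every ball $U\subset P$ of positive radius.

**Proof** By Theorem 3.1(iii) and Lemma 1.1, a residual set of families has $M_P(F)=0$ and is parametric well-posed.

*Uniqueness.* Fix a coordinate $j$ and $r>0$. Consider the families for which there is $t>0$ such that $|x_j-x_j'|\le r$ for all $p$ and all $x,x'\in\Omega_p(0,t)$. They form an open set, as in Theorem 3.1. To prove density, fix $F$ and $\sigma$, and take $\varepsilon$ from Lemma 3.1. Put
$$f=g_F+\tfrac\varepsilon2x_j^2,\qquad v(p)=\inf_xf(p,x),\qquad\psi=(f-v-\alpha)_+,$$
where $0<\alpha\le\min\{\varepsilon/2,\varepsilon r^2/16\}$. Since $v\le\varepsilon/2$, the zeros of the penalty $\psi$ lie in $\Omega_p^F(0,\varepsilon)$, and zeros exist for every $p$. Take $F'$ and $\kappa$ from Lemma 3.1.

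At any $x,x'\in\Omega_p^{F'}(0,\kappa\alpha)$ we have $f\le v+2\alpha$. Evaluating $f$ at their midpoint gives $\varepsilon(x_j-x_j')^2/8\le2\alpha$, so $|x_j-x_j'|\le r$. This proves density. Intersecting over $j$ and $r=1/n$, we obtain a residual set on which every $S(p)$ has at most one point.

*Failure of uniformity.* Fix $r>0$, $F$ and $\sigma$, and take $\varepsilon$ from Lemma 3.1. Choose $0<\rho\le r/5$ and $0<\tau<1$ such that $g_F$ changes by at most $\varepsilon/2$ when $p$ moves by at most $2\rho$ and $x$ by at most $2\tau$. Let $Q$ be a maximal $4\rho$-separated subset of $P$. Every ball of radius $r$ contains some $B(q,\rho)$ with $q\in Q$. For each $q\in Q$, choose $x_q$ with $g_F(q,x_q)\le\varepsilon/2$.

Let $L$ be as in Theorem 2.1. The function
$$H(p,z)=\inf_{u\in B}\{g_L(p,u)+\|z-u\|\}\qquad(p\in P,\ z\in\ell_1)$$
is Lipschitz and convex in $z$. If $\|p-q\|<2\rho$ for some $q\in Q$, which is then unique, put
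$$\psi(p,x)=\min\Big\{1,\,2-\frac{\|p-q\|}\rho\Big\}\cdot\Big(H\Big(\frac{p-q}\rho,\frac{x-(1-\tau)x_q}\tau\Big)-\frac18\Big)_+.$$
For all other $p$ put $\psi(p,x)=0$. Then $\psi$ is a penalty. In the first case it vanishes at $(1-\tau)x_q+\tau u$ whenever $u\in B$ and $g_L((p-q)/\rho,u)\le1/8$. That point lies in $\Omega_p^F(0,\varepsilon)$. Take $F'$ and $\kappa$ from Lemma 3.1.

Let $F''\in\mathcal K$ satisfy $\|F''-F'\|<\kappa/32$, and let $0<t\le\kappa/32$ and $q\in Q$. For $p\in B_P$ choose $x(p)\in\Omega^{F''}_{q+\rho p}(0,t)$, and write $x(p)=(1-\tau)x_q+\tau z(p)$. Then $\psi(q+\rho p,x(p))\le1/16$, so $H(p,z(p))<1/4$. Hence there is $u(p)\in B$ with
$$g_L(p,u(p))<1/4,\qquad\|z(p)-u(p)\|<1/4.$$
For every $\delta>0$, Lemma 2.2 gives $p_1,p_2\in B_P$, both within $\delta$ of a point of $B_P$, with $\|u(p_1)-u(p_2)\|\ge1$. It follows that $\|x(p_1)-x(p_2)\|\ge\tau/2$. Thus $D_{B(q,\rho)}(F'')\ge\tau/2$.

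The families with $D_U>0$ for all balls $U$ of radius $r$ therefore contain a dense open set. Intersecting over $r=1/n$ completes the proof. ∎

For linear programs whose parameter is the whole cost vector, both infima are now known in every case.

**Corollary 3.1** Let $\Gamma\ne\emptyset$, $P=\ell_\infty(\Gamma)$ and $0<\eta\le1$. Let $L$ be given by (1) with $T$ the identity. The infima over all $\eta$-perturbations of $L$ are as follows.

| $\Gamma$ | $\inf_FD_P(F)$ | $\inf_FM_P(F)$ |
|---|---|---|
| finite | $0$ | $0$ |
| countably infinite | $2(1-\eta)$ | $0$ |
| uncountable | $2(1-\eta)$ | $2(1-\eta)$ |

**Proof** The entries $2(1-\eta)$ come from Theorems 2.1 and 2.3. For the other entries, apply Theorem 3.1(ii) or (iii) to the scalar version of $L$. Multiplying the resulting scalar family by $c$ leaves its gap function unchanged. ∎

**Remark 3.1** In the middle row, one pair $(\delta,\varepsilon)$ makes every $\Omega_p(\delta,\varepsilon)$ of a suitable perturbation a finite union of sets of prescribed small diameter. If this diameter is less than $2(1-\eta)$, Theorem 2.1(i) shows that the number of sets cannot be bounded over $p\in B_P$.

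**Remark 3.2** Theorem 3.2(ii) concerns $\mathcal F$, and its test family $F_0$ is not concave. Within $\mathcal K$, the uniform Stone property is sufficient by Theorem 3.1. Theorem 2.3 shows that density can fail for $C[0,\omega_1]$ and for $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable. We have not determined whether the uniform Stone property is necessary within $\mathcal K$.
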